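\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Continuous Universality of Pairwise Antisymmetry:\\ A Corrected Statement with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise Ansatz of Pang, Yan and Lin replaces the determinant in FermiNet by a product of differences of permutation-equivariant features. Their main theorem asserts that one such product, with \emph{continuous} features, represents any fermionic ground state. That assertion is false, as Richter-Powell et al.\ observed, so it cannot be proved at its stated strength. In this paper, we give an explicit counterexample and short proofs of what is true. One product suffices exactly when no nontrivial permutation preserves a nodal cell. A sum of $(d-1)(N-1)+1$ products represents \emph{every} real continuous antisymmetric function of $N$ electrons in $\R^d$. The proof uses only sorting and a geometric series, where the known proof for $dN+1$ determinants uses Sard's theorem. Finally, for $d\geq2$ some ground states need more than $N/3$ products, so linear growth is unavoidable.
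\end{abstract}

\section{Introduction}
A fermionic wavefunction Ansatz has to be antisymmetric, and its building blocks should be continuous if neural networks are to model them. FermiNet \cite{pfau} applies a determinant to permutation-equivariant functions. One determinant represents any antisymmetric function, by a sorting construction of Hutter \cite{hutter,pfau}, but that construction is discontinuous in dimension $d\geq2$.

Pang, Yan and Lin \cite{pang} replace the determinant by an $O(N^2)$ pairwise product. Their Corollary~1 states that one product represents any antisymmetric function. Their main result, Theorem~2, states that the features can be taken continuous for ground states. However, Richter-Powell et al.\ \cite[Section~5.2]{richter} point out that a continuous product of differences separates a configuration from its permuted copies, whereas many ground states have only two nodal cells \cite{mitas}. \textbf{The main theorem of \cite{pang} is therefore false, and what we prove are corrected versions of it.}

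The closest correct result is due to Ye et al.\ \cite{ye}, who write any continuous antisymmetric function as a sum of $dN+1$ determinants with continuous entries. Their main lemma says that $dN+1$ generic directions can be fixed so that every collision-free configuration projects injectively onto one of them. They prove it by parametrizing the bad choices and applying Sard's theorem. In the related setting of weighted frames, Dym et al.\ \cite{dym} need at most $d(N-1)$ orderings. With complex-valued factors, fewer terms suffice for uniform approximation in the plane \cite{fu} and for approximation in Sobolev norms when $d\le3$ \cite{carleo}.

In this paper, we first give a four-electron ground state that no continuous pairwise product represents, even with complex factors (Theorem~\ref{thm:false}). We then identify the hypothesis missing from \cite{pang} and show that it is necessary and sufficient (Theorem~\ref{thm:criterion}). Our main result removes this hypothesis, and the restriction to ground states, by summing $(d-1)(N-1)+1$ products (Theorem~\ref{thm:main}). One explicit formula and one inequality take the place of the lemma of Ye et al. Theorem~\ref{thm:lower} shows that the number of products has the right order in $N$. The two positive theorems do not depend on the two negative ones, or on any cited result.

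\section{Preliminary}
Fix $N\geq2$. A configuration is a point $x=(x_1,\dots,x_N)\in\R^{dN}$, and $x_{j,a}$ is the $a$-th coordinate of $x_j$. For a permutation $\pi$ with sign $\sigma(\pi)$, write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$, so that $(x_\pi)_\tau=x_{\pi\tau}$. Functions are real-valued unless stated otherwise.

A function $\Psi$ is \emph{antisymmetric} if $\Psi(x_\pi)=\sigma(\pi)\Psi(x)$. It then vanishes whenever two electrons coincide. If $\Psi$ is continuous, its \emph{nodal cells} are the connected components of $\{\Psi\neq0\}$. They are open, $\Psi$ has one sign on each, and permutations map cells onto cells. The \emph{tiling property} of ground states \cite{ceperley}, on which \cite{pang} relies, says that the cells form a single orbit.

A map $\phi:\R^{dN}\to\R^N$ is \emph{equivariant} if $\phi(x_\pi)=\phi(x)_\pi$. Equivalently, $\phi_j(x)=\phi_B(x_j;\{x_{\setminus j}\})$ for one function $\phi_B$ that is symmetric in the electrons other than $x_j$: take $\phi_B=\phi_1$. The map $\phi$ is continuous exactly when $\phi_B$ is. For $v\in\R^N$, put
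\[
\Delta(v)=\prod_{i<j}(v_j-v_i),\qquad M=\frac{N(N-1)}2,\qquad c=\Delta(1,\dots,N)>0.
\]
Then $\Delta(v_\pi)=\sigma(\pi)\Delta(v)$ and $\Delta(\lambda v)=\lambda^M\Delta(v)$.

Our counterexamples come from the following textbook family.

\begin{lemma}\label{lem:trap}
(Harmonic ground states) Let $H=\frac12\sum_j\big(-\nabla_j^2+\sum_a\omega_a^2x_{j,a}^2\big)$ with all $\omega_a>0$. Suppose that, for some $E$, exactly $N$ multi-indices $\nu\in\Z_{\geq0}^d$ satisfy $\sum_a\omega_a\nu_a<E$. Then the antisymmetric ground state of $H$ is unique up to a scalar and equals
\[
\Psi^g(x)=\det[x_j^{\nu}]_{\nu,j}\cdot\exp\Big(-\tfrac12\sum_{j,a}\omega_ax_{j,a}^2\Big),
\]
where $\nu$ runs over those $N$ multi-indices.
\end{lemma}
\begin{proof}
The one-electron eigenfunctions are a Gaussian times products of Hermite polynomials of degrees $\nu_a$. Their energies are $\sum_a\omega_a\nu_a$ plus a constant. Their Slater determinants form an eigenbasis of the antisymmetric space, so the ground state fills the $N$ lowest orbitals. The filled set is closed under lowering any $\nu_a$, so row operations turn the Hermite products into monomials.
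\end{proof}

\section{Continuous Pairwise Antisymmetry}
The general \textbf{pairwise Ansatz} of \cite{pang} is
\begin{equation}\label{eq:general}
\psi_{\mathrm{pair}}(x)=\prod_{i<j}G(x_i,x_j;\{x_{\setminus\{i,j\}}\}),
\end{equation}
where $G$ changes sign when its first two arguments are exchanged and is symmetric in the others. Their main theorem concerns the special case
\begin{equation}\label{eq:special}
\psi'_{\mathrm{pair}}(x)=\Delta(\phi(x)),\qquad \phi\text{ equivariant}.
\end{equation}
It asserts that every continuous ground state has the form \eqref{eq:special} with $\phi$ continuous.

\subsection{The Statement of Pang, Yan and Lin}
The next proof adapts the sign-change argument of \cite{richter} to the general form \eqref{eq:general}. It uses a closed-shell state of the kind studied in \cite{mitas}.

\begin{theorem}\label{thm:false}
(Discontinuity) The ground state of four fermions in the isotropic harmonic trap in $\R^3$ is not of the form \eqref{eq:general} for any continuous $G$, real or complex.
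\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trap} with all $\omega_a=1$ and $E=2$,
\[
\Psi^g(x)=\det(x_2-x_1,\,x_3-x_1,\,x_4-x_1)\,e^{-|x|^2/2}.
\]
Take the tetrahedron $x_1=(1,0,1)$, $x_2=(-1,0,1)$, $x_3=(0,1,-1)$, $x_4=(0,-1,-1)$. The determinant equals $8$ here and on every rotated copy. If $\Psi^g=\psi_{\mathrm{pair}}$, then the factor
\[
h(Q)=G(Qx_1,Qx_2;\{Qx_3,Qx_4\})
\]
has no zero on the connected group $SO(3)$. The half-turn $Z=\operatorname{diag}(-1,-1,1)$ exchanges $x_1$ with $x_2$ and $x_3$ with $x_4$, so $h(QZ)=-h(Q)$. For real $G$, this contradicts the intermediate value theorem.

For complex $G$, we can write $h=e^{\ell}$ with $\ell$ continuous, because $SO(3)$ has finite fundamental group. Then $\ell(QZ)-\ell(Q)$ is a continuous logarithm of $-1$, hence a nonzero constant. But it changes sign when $Q$ is replaced by $QZ$, a contradiction.
\end{proof}

\textbf{The gap in the original proof.} This $\Psi^g$ has two nodal cells, since the $3\times3$ matrices of positive determinant form a connected set. So it is continuous and has the tiling property, which are the only properties of ground states used in \cite{pang}. The proof there labels the electrons by a permutation that carries $x$ into a fixed positive cell. Tiling gives such a permutation but does not make it unique, and here there are twelve. Choosing one for each cell yields a continuous map $\phi$ that is not equivariant.

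\subsection{Recovering Universality with Continuous Features}
We first determine when one product is enough. Below, (b)$\Rightarrow$(c) is the observation of \cite{richter}. Formula \eqref{eq:phi} is that of \cite{pang}, used under the hypothesis that makes it well defined.

\begin{theorem}\label{thm:criterion}
(One product) For a continuous antisymmetric $\Psi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi=\Delta\circ\phi$ for a continuous equivariant $\phi$.
\item[(b)] Some continuous equivariant $f$ satisfies $\Delta(f(x))\neq0$ whenever $\Psi(x)\neq0$.
\item[(c)] If $x$ and $x_\pi$ lie in the same nodal cell, then $\pi$ is the identity.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Take $f=\phi$.

(b)$\Rightarrow$(c). On a cell the entries of $f$ are distinct, so by connectedness their order is constant. The vectors $f(x)$ and $f(x_\pi)=f(x)_\pi$ are ordered alike only if $\pi$ is the identity.

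(c)$\Rightarrow$(a). By antisymmetry, each orbit of cells contains a cell on which $\Psi>0$. Choose one from each orbit and let $D$ be their union. By (c), every point with $\Psi\neq0$ equals $y_\pi$ for a unique $y\in D$ and a unique $\pi$. Define
\begin{equation}\label{eq:phi}
\phi(y_\pi)=\big(\Psi(y)/c\big)^{1/M}\cdot\big(\pi(1),\dots,\pi(N)\big),
\end{equation}
and put $\phi=0$ where $\Psi=0$. Replacing $\pi$ by $\pi\tau$ shows that $\phi$ is equivariant, and
\[
\Delta(\phi(y_\pi))=\sigma(\pi)\Psi(y)=\Psi(y_\pi).
\]
The map $\phi$ is continuous on each of the open sets $\{y_\pi:y\in D\}$. It is continuous at the zeros of $\Psi$ because $|\phi_j|\leq N(|\Psi|/c)^{1/M}$.
\end{proof}

For a ground state with the tiling property, (c) says that the single orbit of cells is free. Thus \emph{the conclusion of \cite[Theorem~2]{pang} holds for such a state if and only if it has exactly $N!$ nodal cells}. The conclusion always holds when $d=1$, by (b) with $f(x)=x$. It also holds when $N=2$, by (c), since the exchange reverses the sign of $\Psi$.

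The experiments of \cite{pang} use sums of products. For sums, no hypothesis on the cells is needed.

\begin{theorem}\label{thm:main}
(Continuous universality) Let $L=(d-1)(N-1)$. For every continuous antisymmetric $\Psi$ there are continuous equivariant maps $\phi^0,\dots,\phi^L$ such that
\[
\Psi(x)=\sum_{k=0}^{L}\Delta(\phi^k(x))\qquad\text{for all }x\in\R^{dN}.
\]
\end{theorem}
\begin{proof}
On each of the first $d-1$ axes, sort the $N$ coordinates and record the $N-1$ gaps between neighbours. List all these gaps as $g_1(x)\geq\dots\geq g_L(x)\geq0$. Put $g_0=1$ and $R(x)=\max_{i,j}|x_i-x_j|$. These functions are continuous and symmetric, so
\begin{equation}\label{eq:f}
f^k_j(x)=x_{j,1}+t_kx_{j,2}+\dots+t_k^{d-1}x_{j,d},\qquad t_k=\frac{g_k}{1+R+g_k},
\end{equation}
defines continuous equivariant maps $f^0,\dots,f^L$.

Suppose that the electrons of $x$ are distinct, and let $k$ be the number of positive gaps. Then $0<t_k<1$, and we claim that $f^k(x)$ has distinct entries. Given $i\neq j$, let $a$ be the first axis on which $x_i$ and $x_j$ differ. If $a=d$, then $f^k_j-f^k_i=t_k^{d-1}(x_{j,d}-x_{i,d})\neq0$. If $a<d$, then $k\geq1$ and $g_k$ is the smallest positive gap. Hence $|x_{j,a}-x_{i,a}|\geq g_k$, and
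\[
|f^k_j-f^k_i|\;\geq\;t_k^{a-1}\Big(g_k-\frac{R\,t_k}{1-t_k}\Big)\;=\;\frac{t_k^{a-1}g_k}{1+R}\;>\;0.
\]

So the continuous symmetric weights $w_k=|\Delta\circ f^k|$ have a positive sum wherever $\Psi\neq0$. Put $\Psi_k=\Psi\,w_k/\sum_lw_l$ there, and $\Psi_k=0$ elsewhere. Then $\Psi=\sum_k\Psi_k$. Each $\Psi_k$ is antisymmetric, and it is continuous because $|\Psi_k|\leq|\Psi|$. It satisfies Theorem~\ref{thm:criterion}(b) with $f=f^k$, so $\Psi_k=\Delta\circ\phi^k$.
\end{proof}

Without continuity, formula \eqref{eq:phi} gives \cite[Corollary~1]{pang} at full strength.

\begin{corollary}
(Universality) Every antisymmetric $\Psi$ equals $\Delta\circ\phi$ for some equivariant $\phi$.
\end{corollary}
\begin{proof}
An orbit of points with $\Psi\neq0$ has $N!$ elements, since the electrons are distinct. From each such orbit take the lexicographically first point with $\Psi>0$, and let $D$ be the set of these points. Define $\phi$ by \eqref{eq:phi}, with $\phi=0$ where $\Psi=0$.
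\end{proof}

\textbf{Connection with earlier constructions.} Splitting $\Psi$ by Vandermonde weights is the idea of Ye et al.\ \cite{ye}. Our simplification is \eqref{eq:f}: the projection direction depends on the configuration, so no generic choice is needed. Since $\Delta(\phi)=\det[(\phi_j)^{i-1}]$, Theorem~\ref{thm:main} implies their determinant theorem for real targets. In three dimensions it uses $2N-1$ terms instead of $3N+1$.

The number $(d-1)(N-1)+1$ is not new in topology. It is the classical upper bound for the Schwarz genus of the covering of unordered by ordered configurations (see \cite{roth}). Classifying configurations by their coinciding coordinates goes back to Fox and Neuwirth \cite{fox}. The recent preprint \cite{genus} studies this genus together with continuous frames, and contains a related ordering of points by clustering.

\textbf{Computational complexity.} Given the features, each product costs $O(N^2)$, so direct evaluation of the sum costs $O(dN^3)$. The fast Vandermonde evaluation used in \cite{ye} reduces this to $O(dN^2\log^2N)$ arithmetic operations.

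\subsection{A Linear Lower Bound for Ground States}
No fixed number of products can rescue the original statement. The proof combines the triple exchanges of \cite{ceperley,mitas} with the cup-product argument of Schwarz \cite{schwarz}. We use two standard facts \cite[Section~3.2]{hatcher} about the torus $T=\R^m/\Z^m$. Let $\alpha_k\in H^1(T;\Z/3)$ assign to a loop its $k$-th winding number modulo $3$.
\begin{enumerate}
\item[(i)] The cup product $\alpha_1\cdots\alpha_m$ is nonzero.
\item[(ii)] If open sets $U_1,\dots,U_m$ cover $T$ and each class $\beta_k\in H^1(T;\Z/3)$ restricts to zero on $U_k$, then $\beta_1\cdots\beta_m=0$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
(Lower bound) Let $d\geq2$, $N\geq3$ and $m=\lfloor N/3\rfloor$. There are a harmonic trap with non-degenerate ground state $\Psi^g$ and a constant $\delta>0$ such that
\[
\sup_x\Big|\Psi^g(x)-\sum_{k=1}^{m}s_k(x)\,\Delta(\phi^k(x))\Big|\geq\delta
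\]
for all continuous equivariant $\phi^k:\R^{dN}\to\R^N$ and all functions $s_k$.
\end{theorem}
\begin{proof}
\emph{The ground state.} Let $n=N-m\geq2m$. Apply Lemma~\ref{lem:trap} with $E=n$, $\omega_1=1$, $\omega_2=n-m$, and $\omega_a=n$ for $a\geq3$. Write $(u,v)$ for the first two coordinates. Since $2\omega_2\geq n$, there are exactly $n+m=N$ monomials below $E$, and they span
\[
P=\{A(u)+vB(u):\ \deg A<n,\ \deg B<m\}.
\]
So $\Psi^g(x)=0$ exactly when some nonzero $p\in P$ vanishes at all the electrons.

\emph{Rotating triangles.} For $\theta\in\R^m$ and $\varepsilon>0$, define a configuration $x(\theta)$ in the $(u,v)$-plane. For $1\le l\leq m$, place three electrons at $(l,0)+\varepsilon e_{l,r}$, $r=0,1,2$, where $e_{l,r}$ is the unit vector at angle $(\theta_l+r)\cdot120^\circ$. Place the remaining $N-3m$ electrons at the points $(l,0)$ with $m<l\leq N-2m$.

We claim that for some $\varepsilon>0$, $\Psi^g(x(\theta))\neq0$ for all $\theta$. Otherwise, along a sequence $\varepsilon\to0$, there are $p_\varepsilon\in P$ of unit norm that vanish on such configurations. For $l\leq m$, Taylor's formula gives
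\[
p_\varepsilon(l,0)+\varepsilon\,\nabla p_\varepsilon(l,0)\cdot e_{l,r}=O(\varepsilon^2),\qquad r=0,1,2.
\]
Summing over $r$ gives $p_\varepsilon(l,0)=O(\varepsilon^2)$, and then $\nabla p_\varepsilon(l,0)=O(\varepsilon)$. A subsequence converges to a nonzero $p=A+vB$ that vanishes with its gradient at the $m$ centres, and vanishes at the other $N-3m$ points. Then $B$ has $m$ zeros, and $A$ has $2m+(N-3m)=n$ zeros counted with multiplicity. So $p=0$, a contradiction. Fix such an $\varepsilon$. By periodicity, $\delta=\min_\theta|\Psi^g(x(\theta))|$ exists and is positive.

\emph{A common zero.} Adding $z\in\Z^m$ to $\theta$ shifts the labels in triangle $l$ cyclically by $z_l$ steps. Hence
\[
U_k=\{\theta\in T:\ \Delta(\phi^k(x(\theta)))\neq0\}
\]
is a well-defined open set. A loop in $U_k$ with winding vector $z$ lifts to a path from $x(\theta)$ to its permuted copy $x(\theta+z)$, inside one nodal cell of $\Delta\circ\phi^k$. By Theorem~\ref{thm:criterion} the permutation is the identity, so $z\equiv0\pmod3$. Thus $\alpha_k$ restricts to zero on $U_k$. By (i) and (ii), some $\theta$ lies in no $U_k$. At $x(\theta)$ all $m$ products vanish, while $|\Psi^g|\geq\delta$.
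\end{proof}

\section{Conclusion}
As a statement about all ground states of $N\ge2$ fermions in $\R^d$, the main theorem of \cite{pang} holds exactly when $d=1$ or $N=2$. In the other cases, the least number of continuous products \eqref{eq:special} that suffices for all real continuous ground states lies between $\lfloor N/3\rfloor+1$ and $(d-1)(N-1)+1$. The upper bound has an elementary proof and applies to every real continuous antisymmetric function.

These results have limits. We do not determine the exact number of products, and the features we construct need not be differentiable. The lower bound concerns real features, uniform error and non-interacting trapped fermions, so it does not conflict with \cite{fu,carleo}. Finally, \cite{pang} deduces from its main theorem that one general FermiNet determinant with continuous entries represents every ground state. That deduction is invalid, and we do not decide whether its conclusion is true.

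\begin{thebibliography}{99}
\bibitem{carleo} G.~Carleo and R.~Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.
\bibitem{ceperley} D.~M. Ceperley. Fermion nodes. \emph{J. Stat. Phys.} 63:1237--1267, 1991.
\bibitem{dym} N.~Dym, H.~Lawrence and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024. arXiv:2402.16077.
\bibitem{fox} R.~Fox and L.~Neuwirth. The braid groups. \emph{Math. Scand.} 10:119--126, 1962.
\bibitem{fu} L.~Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.
\bibitem{hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{hutter} M.~Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.
\bibitem{mitas} L.~Mitas. Structure of fermion nodes and nodal cells. \emph{Phys. Rev. Lett.} 96:240402, 2006. arXiv:cond-mat/0601485.
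\bibitem{pang} T.~Pang, S.~Yan and M.~Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205, 2022.
\bibitem{pfau} D.~Pfau, J.~S. Spencer, A.~G. D. G. Matthews and W.~M.~C. Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Phys. Rev. Research} 2:033429, 2020.
\bibitem{richter} J.~Richter-Powell, L.~Thiede, A.~Aspuru-Guzik and D.~Duvenaud. Sorting out quantum Monte Carlo. arXiv:2311.05598, 2023.
\bibitem{roth} F.~Roth. On the category of Euclidean configuration spaces and associated fibrations. \emph{Geom. Topol. Monogr.} 13:447--461, 2008.
\bibitem{schwarz} A.~S. Schwarz. The genus of a fiber space. \emph{Amer. Math. Soc. Transl. (2)} 55:49--140, 1966.
\bibitem{ye} H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He and L.~Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.
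\bibitem{genus} \emph{The Vassiliev--Karasev lower bound for the Schwarz genus of configuration spaces is sharp}. Preprint, arXiv:2612.29248, 2026.
\end{thebibliography}

\end{document}
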